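# The Optimal Condition-Number Exponent of Gradient Descent Ascent in Nonconvex-PŁ Games is $1+\log_{1+\sqrt2}2$

Claude

*Autonomous unpublished manuscript*

## Abstract

What is the best rate that gradient descent ascent (GDA) can reach when both players may change their step sizes at every iteration? We determine its exponent for nonconvex-PŁ (NC-PŁ) games with exact gradients. Let $\theta=\log2/\log(1+\sqrt2)\approx0.786$. For $\ell$-smooth games with condition number $\kappa$ and initial gap $\Delta$, we give a predetermined schedule that finds an $\varepsilon$-stationary point in $O(\kappa^{1+\theta}\log\kappa\cdot\ell\Delta\varepsilon^{-2})$ iterations. This breaks the $\kappa^2$ barrier that Ha (2026) proved for a fixed timescale ratio and non-increasing steps. We then show that, for small $\varepsilon$, every predetermined nonnegative schedule with ascent steps $O(1/\ell)$ needs $\kappa^{1+\theta-o(1)}\ell\Delta\varepsilon^{-2}$ iterations. Scheduling therefore accelerates GDA polynomially, yet leaves it polynomially slower than the best first-order method.

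## 1 Introduction

Min-max games whose inner problem satisfies a Polyak–Łojasiewicz (PŁ) inequality are a basic tractable class of nonconvex-nonconcave games. The goal is a stationary point of $\Phi(x)=\max_yf(x,y)$. Two-timescale GDA finds one in $O(\kappa^2\ell\Delta\varepsilon^{-2})$ iterations. Smoothed-AGDA, which adds a proximal anchor, lowers $\kappa^2$ to $\kappa$ (Yang et al., 2022), and this is optimal among deterministic first-order methods (Pan and Li, 2026).

Ha (2026) proved that GDA cannot improve on $\kappa^2$ if the ratio of its step sizes is fixed and the steps never increase. That paper leaves nonmonotone schedules open. In convex minimization, these are the schedules that accelerate gradient descent (Altschuler and Parrilo, 2025). We therefore ask:

> *How much of the gap between $\kappa^2$ and $\kappa$ can step sizes alone close?*

**Contributions.** We show that the best exponent is $1+\theta\approx1.786$.

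(i) **Acceleration of GDA.** An explicit schedule, with all steps in $[0,1/\ell]$, attains the exponent $1+\theta$.

(ii) **Optimality of the exponent.** No predetermined nonnegative schedule with ascent steps $O(1/\ell)$ attains a smaller exponent. The descent steps may be arbitrarily long, the ratio may vary arbitrarily, and the bound holds for the best iterate.

Sections 2–4 review earlier work and state the result. Sections 5 and 6 present the two bounds, and the appendices contain the proofs.

## 2 Related work

**NC-PŁ games.** Nouiehed et al. (2019) take many ascent steps per descent step, which gives inexact gradient descent on $\Phi$. Our schedule has this form. Mourrat (2026) found a periodic orbit of the GDA flow under PŁ conditions, and Ha (2026) used such an orbit to show that a fixed ratio must be $\Omega(\kappa^2)$. From Ha we borrow constant-slope corridors and the use of slowly varying cutoffs to preserve the PŁ inequality.

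**Step-size acceleration.** The silver schedule of Altschuler and Parrilo (2025) gives gradient descent the rate $n^{-1/\theta}$ on smooth convex functions. Our upper bound perturbs its recursive certificate, in the form developed by Grimmer et al. (2024) and Zhang and Jiang (2024), to allow weak convexity and gradient errors. Shugart and Altschuler (2025) study negative step sizes in convex-concave games.

**Lower bounds for schedules.** For convex minimization, Ma and Chen (2026) introduced hard functions organized around selected long steps, called checkpoints. Jung et al. (2026) used chains of two-coordinate components and a log-submodularity argument. Ye and Liu (2026) bent the trajectory inside each component and proved that the silver exponent is optimal, and Jeong and Hong (2026) made this sharp up to constants. Our Lemma 6.4 adapts the components of Jung et al. and of Ye and Liu. Lemma B.1 is a weighted form of their recursion.

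These results suggest that $\kappa^\theta$ outer steps are needed. One cannot simply multiply by the cost $\kappa$ of an inner solve, because Smoothed-AGDA pays only $\kappa$ in total. Our main new construction is a game that forces this product on GDA, however it interleaves its updates.

## 3 Problem setup

We consider $\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)$ with $f$ differentiable.

**Assumption 3.1 (Smoothness).** Between $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $\ell(\|x-x'\|+\|y-y'\|)$.

**Assumption 3.2 (NC-PŁ).** The maximum $\Phi(x)$ is always attained, and $\frac12\|\nabla_yf(x,y)\|^2\ge\mu(\Phi(x)-f(x,y))$ everywhere. We write $\kappa=\ell/\mu$.

**Assumption 3.3 (Initialization).** The outer gap $\Phi(x_0)-\inf\Phi$ and the inner gap $\Phi(x_0)-f(x_0,y_0)$ are at most $\Delta$.

Let $\mathcal C(\ell,\kappa,\Delta)$ be the class of these instances, in all finite dimensions.

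**Scheduled GDA.** Given step sizes $(\alpha_t,\beta_t)$, GDA iterates
$$x_{t+1}=x_t-\alpha_t\nabla_xf(x_t,y_t),\qquad y_{t+1}=y_t+\beta_t\nabla_yf(x_t',y_t),$$
where $x'_t=x_t$ in the simultaneous order and $x_t'=x_{t+1}$ in the alternating order. A schedule is *$B$-bounded* if $\alpha_t\ge0$ and $0\le\beta_t\le B/\ell$.

**Minimax complexity.** For either order, $N^\star_\varepsilon(B)$ is the least $T$ for which some $B$-bounded schedule guarantees $\min_{t\le T}\|\nabla\Phi(x_t)\|<\varepsilon$ on all of $\mathcal C(\ell,\kappa,\Delta)$. The schedule may depend on $\ell,\kappa,\Delta$ and $\varepsilon$.

**Table 1.** Leading complexities with exact gradients, in units of $\ell\Delta\varepsilon^{-2}$.

| Method | Source | Complexity |
|---|---|---|
| GDA, fixed ratio, non-increasing steps | Yang et al. (2022); Ha (2026) | $\Theta(\kappa^2)$ |
| **GDA, best $O(1)$-bounded schedule** | **Theorem 4.1** | $\kappa^{1+\theta+o(1)}$ |
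| Best deterministic first-order method | Yang et al. (2022); Pan and Li (2026) | $\Theta(\kappa)$ |

## 4 Main results

**Theorem 4.1 (Optimal exponent of GDA).** There is a universal $C$, and for each $\delta>0$ there is $\kappa_0$, with the following property. If $B\ge1$, $\kappa\ge B\kappa_0$ and $0<\varepsilon^2\le\kappa^{-13}\ell\Delta$, then for both update orders
$$\frac1B\Big(\frac\kappa B\Big)^{1+\theta-\delta}\,\frac{\ell\Delta}{\varepsilon^2}\ \le\ N^\star_\varepsilon(B)\ \le\ C\,\kappa^{1+\theta}\log\kappa\;\frac{\ell\Delta}{\varepsilon^2}.$$

The exponents match whenever $B=\kappa^{o(1)}$.

**Gain from scheduling.** For bounded ascent steps, the $\kappa^2$ barrier of Ha (2026, Lemma 5.3 and Theorem 6.3) also holds for the best iterate. The improvement thus comes from the schedule and not from the output rule.

**Suboptimality of GDA.** Even the best schedule loses a factor $\kappa^{\theta-o(1)}$ against Smoothed-AGDA.

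## 5 The upper bound

The outer objective can have curvature of order $\kappa\ell$, but its negative curvature is at most $\ell$. It therefore behaves like a convex function until the descent steps sum to about $1/\ell$. Silver steps reach this sum in $O(\kappa^\theta)$ updates.

Put $\varrho=1+\sqrt2$. Let $\pi_0$ be the empty list and $\pi_{k+1}=(\pi_k,\,1+\varrho^{k-1},\,\pi_k)$. Then $\pi_k$ has $2^k-1$ entries, with sum $\varrho^k-1$. Let $k$ be the largest integer with $\varrho^k\le c_1\kappa$, for a small universal $c_1>0$.

Epoch $j\ge1$ runs through the entries $h$ of $\pi_{\min(j,k)}$. For each entry it performs $\lceil20\kappa\log\kappa\rceil$ iterations with $(\alpha,\beta)=(0,1/\ell)$, followed by one with $(\alpha,\beta)=(h/((2+\kappa)\ell),0)$. The two update orders coincide on this schedule.

**Theorem 5.1 (Upper bound).** For $\kappa$ above a universal constant, the outer iterates $z_j$ at the ends of the epochs satisfy $\sum_{j\ge k}\|\nabla\Phi(z_j)\|^2\le C\ell\Delta$.

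The proof rests on the following estimate.

**Lemma 5.2 (Silver steps under weak convexity).** There is a universal $c_0>0$ such that the following holds. Let $k\ge1$, $W=\varrho^k$, $0\le\lambda W\le c_0$ and $(h_0,\dots,h_{n-1})=\pi_k$. Suppose that triples $(x_i,g_i,f_i)_{i=0}^n$ satisfy $x_{i+1}=x_i-h_ig_i$ and, for all $i,j$,
$$Q_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge-\lambda\|x_i-x_j\|^2 .$$
Then $\|x_i-x_0\|\le4W\|g_0\|$ for all $i$, and
$$f_n+\tfrac W4\|g_n\|^2\le f_0-\tfrac14\|g_0\|^2+36\lambda W^2\|g_0\|^2 .$$

## 6 The lower bound

Fix $\theta'\in(1/2,\theta)$. In this section and its proofs, constants depend only on $\theta'$, the parameter $\kappa$ is sufficiently large, and $\Lambda=\log\kappa$.

An initialized game is *admissible* if its gradient is $\Lambda^{O(1)}$-Lipschitz, Assumption 3.2 holds with $\mu=\Omega(1/\kappa)$, and its initial inner gap is zero. It *covers* time $t$ if $\|\nabla\Phi(x_t)\|\ge\varepsilon$.

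**Theorem 6.1 (Normalized lower bound).** Let $0<\varepsilon^2\le\kappa^{-12}$ and $T\le\kappa^{1+\theta'}\varepsilon^{-2}$. For every simultaneous schedule with $\alpha_t\ge0$ and $0\le\beta_t\le1$, some admissible game with outer gap $\Lambda^{O(1)}$ covers the times $0,\dots,T$.

We use two operations. A sum of games on disjoint variables covers every time that some summand covers, and the outer gaps add. Replacing $f$ by $r^2f(\cdot/r)$ multiplies iterates and gradients by $r$ and gaps by $r^2$. Neither operation worsens the smoothness or PŁ constants.

The *mass* of a set of iterations is $\sum\alpha_t$, and its *duration* is $\sum\beta_t$.

### 6.1 The instance for long descent steps

Call $\alpha_t$ *long* if $\alpha_t>2$. Let $T'$ be the first $t$ such that the product of the long steps among $\alpha_0,\dots,\alpha_t$ exceeds $\kappa$, or $T'=T$ if there is none. Before iteration $T'$ there are $O(\Lambda)$ long steps, each at most $\kappa$.

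**Lemma 6.2 (Long steps).** Some admissible game with outer gap $O(1)$ covers all times in $(T',T]$.

### 6.2 The instance for slow windows

**Lemma 6.3 (Corridors and traps).** Suppose the iterations in $[t_0,t_1)$, where $t_0\le t_1$, either have mass at most $2$, or contain no long step and have duration at most $\kappa/100$. Then some admissible game with outer gap $O(\varepsilon^2)$ covers $t_0,\dots,t_1$.

Set
$$M=\lceil\kappa^{11}\rceil,\qquad\gamma=\Lambda^{-100},\qquad\tau=\gamma^{10}\kappa,\qquad K=\gamma^{14}\kappa .$$
Split the iterations before $T'$ into *windows* of $M$ iterations, the last possibly shorter. A window is *regular* if it is full and has no long step.

Divide a regular window greedily into *slots* of duration in $[\tau,\tau+1]$, and group consecutive slots into *pieces*. A piece ends with the first of its slots whose mass is at most
$$\gamma^5\cdot(\text{mass of the earlier slots of the piece})+\kappa^{-20}.\tag{6.1}$$
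We call this slot the *pause* of the piece.

Before the pause, the accumulated mass exceeds $\kappa^{-20}$ after one slot and then grows by a factor at least $1+\gamma^5$ per slot. It never exceeds $2M$. Hence every piece, and also the incomplete remainder of the window, has duration
$$O(\Lambda\gamma^5\kappa).\tag{6.2}$$

Let $m_1,m_2,\dots$ be the masses of the pieces, and put $N(b)=\sum_j\min\{1,m_j/b\}$. The window is *fast* if $N(1)\ge\gamma^{-25}M\kappa^{-1-\theta'}$, and *slow* otherwise. Lemma 6.3 covers a slow window with outer gap $O(\varepsilon^2(N(1)+1))$, which is affordable.

### 6.3 The instance for a fast window

One fast window defeats the schedule. We show that gradient descent with the piece masses as steps is unstable, and then make GDA imitate it.

#### 6.3.1 An unstable chain

Let $V\subset[0,2]^2$ be a compact convex set containing $0$, and let $\Pi$ be the projection onto $V$. The function
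$$\phi(\xi)=\max_{v\in V}\{\langle v,\xi\rangle-\tfrac12\|v\|^2\}$$
is nonnegative and convex, with $\nabla\phi=\Pi$. It vanishes on the cone $\{\Pi=0\}$, which is closed under decreasing either coordinate.

A *link* is a list of nonnegative steps with sum $s$, its *gap*, followed by one step $b$, its *checkpoint*. Given $\nu\in(0,1/2)$ and a constant $U$, each link is assigned one of two types, which determines a set $V$ and a cost $D$.

- *Straight:* $V=\{(t,t):0\le t\le1\}$ and $D=2s+b+U$.
- *Bent:* $V=\{v:\ v_1^2/(1+\nu)^2+v_2^2\le1,\ v_1\ge\nu v_2\ge0\}$ and $D=(1+2\nu)s+\nu b+U$.

**Lemma 6.4 (Links).** For every $\nu$ there is $U\ge6/\nu$ such that every link with $b\ge U$ has a starting point $\xi^{\rm in}$ with the following properties. Let gradient descent on $\phi$ reach $\xi^\circ$ after the gap and $\xi^+$ after the checkpoint. Then

(a) $\Pi(\xi^{\rm in}-(D,0))=0$;

(b) $\xi^{\rm in}_1-\xi^+_1\le D$;

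(c) $\xi_2^\circ\ge0$, $\ \xi_1^+\le-1$ and $\xi_2^+\le-1-(1-\nu)b$.

The overshoot in (c) will activate the next link, whose amplitude is $(1-\nu)b/D_{\rm next}$ times the current one. The silver exponent is the threshold beyond which these factors can be made to compound.

**Lemma 6.5 (Growth).** There is a constant $\nu$ such that every fast window admits a unit $h\in[1/K,2M]$ and a run of consecutive pieces as follows. Their masses, divided by $h$, form a checkpoint $b_0$ followed by $J=O(\Lambda)$ links. All checkpoints are at least $U$, bent links have gap $O(1)$, and the sum of all entries is $O(\Lambda^3)$. The amplitudes defined by $\lambda_0=1$ and $\lambda_i=(1-\nu)\lambda_{i-1}b_{i-1}/D_i$ satisfy $\lambda_J\ge\kappa^{20}$.

#### 6.3.2 Making GDA imitate gradient descent

We represent $\phi$ by the *cell*
$$F(\xi,a)=\max_{v\in V}\Big\{\langle v,\xi\rangle-\tfrac12\|v\|^2-\tfrac K2\|v-a\|^2\Big\}.\tag{6.3}$$
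Its maximum over $a$ is $\phi(\xi)$. Along our trajectories $\nabla_\xi F\approx a$, so $a$ acts as a stored gradient. We want $a$ to stay fixed during a piece and to be refreshed in its pause. To this end we write
$$a=e+\chi(e)\sum_kd_k\,\sigma(z_k+\zeta c),\qquad\zeta=\exp(-\Lambda^2).\tag{6.4}$$
Here $e$, $z_k$ and $c$ are inner variables, $\chi$ is a cutoff, and $\sigma$ rises from $0$ to $1$ on $[0,1]$ and is constant on either side.

The slow variable $e$ guarantees the PŁ inequality by itself, although it hardly moves during a piece. Each summand is a *switch*. It rests on a flat part of $\sigma$ until the clock $c$ nudges it. Ascent then carries it across, which adds $d_k$ to $a$, and the clock pushes it onto the other flat part, where it stays. Escape from a flat part is exponentially fast, so an extremely weak clock suffices.

The amplified chain finally throws one coordinate onto a high slope, which it descends for the rest of the run.

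**Lemma 6.6 (Fast windows).** Given a fast window, some admissible game with outer gap $O(1)$ covers all times from the end of that window to $T'$.

## 7 Conclusion

Nonmonotone schedules lower the condition-number exponent of GDA in NC-PŁ games from $2$ to $1+\log_{1+\sqrt2}2$. No predetermined nonnegative schedule with bounded ascent steps goes further.

The lower bound needs $\varepsilon$ to be polynomially small in $\kappa$, and its instance depends on the schedule. It does not cover negative, random or adaptive steps, and it weakens when ascent steps exceed $1/\ell$ by a power of $\kappa$. These cases remain open.

## References

- J. Altschuler and P. Parrilo (2025). Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*.
- B. Grimmer, K. Shu and A. Wang (2024). Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.
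- J. Ha (2026). Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.
- Y. Jeong and Y. Hong (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.
- M. Jung, H. Cho and C. Yun (2026). Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.
- J. Ma and Y. Chen (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
- J.-C. Mourrat (2026). PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.
- M. Nouiehed, M. Sanjabi, T. Huang, J. Lee and M. Razaviyayn (2019). Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*.
- S. Pan and J. Li (2026). Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.
- B. Polyak (1963). Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*.
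- H. Shugart and J. Altschuler (2025). Negative stepsizes make gradient-descent-ascent converge. Preprint.
- J. Yang, A. Orvieto, A. Lucchi and N. He (2022). Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*.
- Y. Ye and K. Liu (2026). Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
- Z. Zhang and R. Jiang (2024). Accelerated gradient descent by concatenation of stepsize schedules. Preprint.

## A Proof of main result

### A.1 Proof of Theorem 4.1

The epochs before epoch $k$ contain fewer than $2^k=O(\kappa^\theta)$ descent steps in total, and so does each later epoch. By Theorem 5.1, $O(\ell\Delta/\varepsilon^2)$ later epochs suffice. Each descent step costs $O(\kappa\log\kappa)$ iterations, which gives the upper bound.

For the lower bound we may take $B=1$, by passing to the subclass $\mathcal C(\ell/B,\kappa/B,\Delta)$. An alternating iteration equals the two simultaneous iterations $(\alpha_t,0)$ and $(0,\beta_t)$. So, at the cost of a factor $2$, we may assume the simultaneous order.

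Choose $\theta'>\theta-\delta/2$. Consider Theorem 6.1 with parameters $\kappa',\varepsilon'$, and let $P=(\log\kappa')^{O(1)}\ge1$ bound its smoothness constant, its outer gap and $1/(\kappa'\mu)$. Choose $\kappa'$ with $\kappa'P^2=\kappa$, and put $\varepsilon'^2=P^2\varepsilon^2/(\ell\Delta)\le\kappa'^{-12}$.

Apply that theorem to the schedule $(\ell/P)(\alpha_t,\beta_t)$ to obtain a game $f$. With $r^2=\Delta/\ell$, the game $(\ell/P)r^2f(\cdot/r)$ lies in $\mathcal C(\ell,\kappa,\Delta)$. Under the original schedule, its outer gradient has norm at least $\varepsilon$ for $\lfloor\kappa'^{1+\theta'}/\varepsilon'^2\rfloor$ iterations. For large $\kappa$ this exceeds $2\kappa^{1+\theta-\delta}\ell\Delta/\varepsilon^2$. ∎

### A.2 Proof of Theorem 5.1

Divide $f$ and $\Delta$ by $(2+\kappa)\ell$, and put $\lambda=1/(2+\kappa)$. By Appendix B.1, $\Phi+\frac\lambda2\|\cdot\|^2$ is convex and $1$-smooth. The interpolation inequality for this function gives $Q_{ij}\ge-\lambda\|x_i-x_j\|^2$ for exact values and gradients of $\Phi$.

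Write $\Gamma=\Phi-f$. Let $e_j$ be the largest value of $\sqrt{2\Gamma}$ at a descent query of epoch $j$, and let $e_0$ be its initial value. By Appendix B.1, the descent directions in epoch $j$ differ from $\nabla\Phi$ by at most $e_j$. Use these directions as the $g_i$, with the exact gradient at the endpoint, and let $f_i=\Phi(x_i)$. For two points at distance $R$,
$$Q\ge-\lambda R^2-3e_jR-2e_j^2\ge-2\lambda R^2-5e_j^2/\lambda .$$

To remove the additive term, append a coordinate on which the objective is linear with slope $2e_j/\lambda$. This leaves every $Q$ unchanged. All steps are at least $1$, so it increases the squared distance between points with distinct indices by at least $4e_j^2/\lambda^2$. Hence Lemma 5.2 applies to the enlarged data with parameter $2\lambda$.

Put $z_0=x_0$, $G_j=\|\nabla\Phi(z_j)\|$ and $W_j=\varrho^{\min(j,k)}$. For small $c_1$, the lemma yields
$$\Phi(z_j)+\tfrac{W_j}4G_j^2\le\Phi(z_{j-1})+\Big(\tfrac{W_{j-1}}{16}-\tfrac18\Big)G_{j-1}^2+C\kappa^3e_j^2.\tag{A.1}$$
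It also bounds every displacement in epoch $j$ by $C\kappa(G_{j-1}+\kappa e_j)$.

The function $\Gamma(\cdot,y)$ is nonnegative and $1$-smooth, so $\sqrt{2\Gamma}$ is $1$-Lipschitz in $x$. Each ascent phase multiplies $\sqrt{2\Gamma}$ by at most $\kappa^{-10}$. Therefore, with $G_{-1}=0$,
$$e_j\le C\kappa^{-8}(e_j+e_{j-1}+G_{j-1}+G_{j-2}).$$
It follows that $\sum_{j=1}^ne_j^2\le C\kappa^{-16}(\Delta+\sum_{j<n}G_j^2)$ for every $n$. Summing (A.1) and using $W_0=1$ gives $\sum_{j\ge1}W_jG_j^2\le16\Delta$. Since $W_k=\Omega(\kappa)$, undoing the normalization proves the theorem. ∎

### A.3 Proof of Theorem 6.1

Lemma 6.2 covers $(T',T]$. If there is a fast window, Lemma 6.6 covers the times from the end of the first one to $T'$.

Cover the first fast window and the $O(\Lambda)$ irregular windows one time at a time, using Lemma 6.3 with $t_0=t_1$. Do the same for time $0$. This costs outer gap $O(\Lambda M\varepsilon^2)=O(1)$.

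In a slow window, treat the remainder and each piece of mass at least $1$ as an interval. Group the other pieces greedily into intervals of mass in $[1,2]$, leaving at most one lighter group before each interval of the first kind. This gives $O(N(1)+1)$ intervals, and Lemma 6.3 applies to each by (6.2). There are at most $T/M$ slow windows, so they cost $O(\gamma^{-25}T\kappa^{-1-\theta'}\varepsilon^2)=\Lambda^{O(1)}$ in total. The sum of all these games proves the theorem. ∎

## B Preliminary lemmas

### B.1 NC-PŁ geometry

We use four standard facts.

- $\Phi$ is $(1+\kappa)\ell$-smooth (Ha, 2026, Lemma B.2).
- $\|\nabla_xf(x,y)-\nabla\Phi(x)\|^2\le2\kappa\ell(\Phi(x)-f(x,y))$. This follows from the distance bound in the proof of the same lemma.
- $\Phi+\frac\ell2\|\cdot\|^2$ is convex, being a supremum of convex functions.
- An ascent step of size $1/\ell$ multiplies the inner gap by at most $1-1/\kappa$ (Polyak, 1963).

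### B.2 Cutting a list

**Lemma B.1.** Consider a list $u_0,m_1,u_1,\dots,m_r,u_r$ of positive numbers. For $S\subset\{1,\dots,r\}$, deleting the entries $m_j$ with $j\in S$ leaves $|S|+1$ parts. Let $\operatorname{cost}(S)$ be the product of the sums of these parts, divided by $\prod_{j\in S}m_j$. Then
$$\min_S\operatorname{cost}(S)\le\Big(\sum_ju_j^\theta\Big)^{1/\theta}.$$

*Proof.* We induct on $r$, the case $r=0$ being trivial. Fix the $u_j$. The minimum cost is continuous in $m\in[0,\infty)^r$, and by induction it is $O(1/m_j)$ for each $j$. It therefore attains a maximum $Z$. At a maximizer every $m_j$ is positive, since raising a zero entry raises all finite costs. Let $\mathcal M$ be the family of optimal sets there. No small perturbation of $m$ can raise the costs of all members of $\mathcal M$.

Adding $j$ to $S$ multiplies the cost by $xy/(m_j(x+m_j+y))$, where $x$ and $y$ are the sums of the two new parts. This factor is strictly increasing in $x$ and $y$. Hence $\log\operatorname{cost}$ is submodular, strictly so on disjoint nonempty sets. Thus $\mathcal M$ is closed under intersection and has no two disjoint nonempty members.

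If the smallest member of $\mathcal M$ contained some $j$, lowering $m_j$ would raise all optimal costs. So $\emptyset\in\mathcal M$. If it were the only member, we could raise $m_1$. Hence there is a smallest nonempty member $S$, contained in all the nonempty ones.

Suppose $S$ contained two indices with $m_i\ge m_j$. Replacing these entries by $m_i(1+\eta)$ and $m_j/(1+\eta)-\eta^3$, for small $\eta>0$, increases their sum and decreases their product. This again raises all optimal costs. Hence $S=\{j\}$ for some $j$.

Let $x$ and $y$ be the sums to the left and right of $m_j$. Then $Z=x+m_j+y=xy/m_j$, so $X=x/Z$ and $Y=y/Z$ satisfy $(1+X)(1+Y)=2$. Since $\{j\}$ is optimal, $x$ and $y$ are the minimum costs of the two sublists. By induction, $x^\theta+y^\theta\le\sum_ju_j^\theta$.

It remains to show $X^\theta+Y^\theta\ge1$. By symmetry let $X\in[0,\sqrt2-1]$, with $Y=(1-X)/(1+X)$. Equality holds at both ends. The derivative in $X$ has the sign of
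$$G(X)=(1-\theta)\log(Y/X)+2\log(1+X)-\log2 .$$
Here $G(0+)=\infty$ and $G(\sqrt2-1)=0$. Moreover $X(1-X^2)G'(X)=-(1-\theta)+2\theta X-(1+\theta)X^2$ is increasing on the interval. So $G$ changes sign at most once, from positive to negative, and the minimum of $X^\theta+Y^\theta$ is at an end. ∎

## C Proof of Lemma 5.2

Put $u_i=x_i-g_i$ and $\varphi_i=f_i-\frac12\|g_i\|^2$, so that $Q_{ij}=\varphi_i-\varphi_j-\langle g_j,u_i-u_j\rangle$. A *block* of level $j$ is a range of indices $s,\dots,n$ whose steps are $\pi_j$. In this proof $n$ denotes the end of the block under discussion, and $W=\varrho^j$. We show by induction on $j\le k$ that every block satisfies
$$S:=\sum_{i=s}^{n-1}h_i\Big(f_i-\frac{h_i-1}2\|g_i\|^2\Big)\ge(W-1)\varphi_n+\frac{(1-\eta_j)W^2-1}2\|g_n\|^2,\tag{C.1}$$
where $\eta_j=C_1\lambda\varrho^j$. We take $C_1$ large, and then $c_0$ so small that $\eta_j\le10^{-3}$. The case $j=0$ is trivial. We first derive two consequences of (C.1).

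**A comparison inequality.** For any index $m$, expanding squares gives
$$\sum_{i=s}^{n-1}h_iQ_{mi}=(W-1)\varphi_m-S+\tfrac12\|x_s-u_m\|^2-\tfrac12\|x_n-u_m\|^2 .$$
Suppose that $Q\ge-E$ for all pairs from $\{m,s,\dots,n\}$. Adding $Q_{mn}$ and using (C.1) yields
$$\|u_n-u_m\|^2+(1-\eta_j)W^2\|g_n\|^2\le\|x_s-u_m\|^2+2W(\varphi_m-\varphi_n+E).\tag{C.2}$$

**A radius bound.** Suppose $\|x_s-u_m\|\le W\|g_m\|$, and let $r=\max_{s\le i\le n}\|x_i-u_m\|$. We may take $E=4\lambda\max\{r,\|g_m\|\}^2$.

Every prefix of $\pi_j$ is a concatenation of lists $(\pi_l,1+\varrho^{l-1})$ with distinct $l<j$. Consider one such list, whose block runs from $s'$ to $n'$. Then $x_{n'+1}=u_{n'}-\varrho^{l-1}g_{n'}$. From (C.2) and $Q_{mn'}\ge-E$,
$$\|x_{n'+1}-u_m\|^2\le\|x_{s'}-u_m\|^2+2(\varrho^l+\varrho^{l-1})(\varphi_m-\varphi_{n'}+E).$$
The point $u_{n'}$ lies between $x_{n'}$ and $x_{n'+1}$, so $Q_{n'm}\ge-E$ gives $\varphi_m-\varphi_{n'}\le r\|g_m\|+E$. Since $\sum_{l<j}(\varrho^l+\varrho^{l-1})\le W$, we obtain
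$$r^2\le W^2\|g_m\|^2+2W(r\|g_m\|+2E).$$
For small $c_0$, this implies
$$r\le3W\|g_m\|,\qquad E\le36\lambda W^2\|g_m\|^2.\tag{C.3}$$

**The induction step.** Join a level-$j$ block ending at $m$ to a level-$j$ block $m+1,\dots,n$ by the step $1+t$, where $t=W/\varrho$. Then $x_{m+1}=u_m-tg_m$, so (C.3) applies to the second block. Write
$$a=\|g_m\|^2,\quad b=\|g_n\|^2,\quad D=\varphi_m-\varphi_n,\quad p=u_m-u_n,\quad\eta=\eta_j.$$
By (C.1) for both halves, the sum $S'$ of the joined block satisfies
$$S'-(\varrho W-1)\varphi_n+\tfrac b2\ \ge\ \Sigma:=(W+t)D+\tfrac{(1-\eta)W^2-t^2}2a+\tfrac{(1-\eta)W^2}2b .$$
We must show that $\Sigma\ge\frac12(1-\eta_{j+1})\varrho^2W^2b$.

Apply (C.2) to the second block twice, with reference indices $m$ and $n$. In the second case also use $\langle g_m,p\rangle\ge D-E$. This gives
$$2WD\ge(1-\eta)W^2b-t^2a+\|p\|^2-2WE,\tag{C.4}$$
$$\|p\|^2\ge(1-\eta)W^2b-t^2a+2tD-4WE.\tag{C.5}$$

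If $a>7b$, drop $\|p\|^2$ from (C.4) and use $W+t=\sqrt2W$. Then $\Sigma\ge W^2(0.29a+1.2b)\ge\frac12\varrho^2W^2b$.

If $a\le7b$, add (C.4) and (C.5) to get $(W-t)D\ge(1-\eta)W^2b-t^2a-3WE$. The identities $W+t=\varrho(W-t)$, $W^2-t^2=2\varrho t^2$ and $1+2\varrho=\varrho^2$ then give
$$\Sigma\ge\tfrac12(1-\eta)\varrho^2W^2b-\tfrac\eta2W^2a-3\varrho WE .$$
By (C.3), it suffices that $\eta_{j+1}\ge(1+7/\varrho^2)\eta_j+C\lambda W$ for a universal $C$. This holds for large $C_1$, because $1+7/\varrho^2<2.21<\varrho$. The induction is complete.

Finally, apply (C.2) and (C.3) to the whole block with $m=0$, noting that $x_0-u_0=g_0$. We obtain the distance bound and
$$f_n+\tfrac{(1-\eta_k)W-1}2\|g_n\|^2\le f_0-\tfrac{1-1/W}2\|g_0\|^2+E .$$
Since $W\ge\varrho$, the lemma follows. ∎

## D Proofs for the lower bound

### D.1 Proof of Lemma 6.2

Assume $T'<T$. We construct a nonnegative $O(1)$-smooth function $g$ of one outer variable, with no inner variable. Fix a smooth bump $\Psi\ge0$, supported in $[-\frac1{10},\frac1{10}]$, with $\Psi'(u)=-100u$ on $[0,\frac1{100}]$.

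On a copy $G^2\Psi((x-p)/G)$, a step taken from an offset $x-p\in(0,G/100]$ multiplies that offset by $1+100\alpha_t$. Given the current iterate, we can therefore choose $p$ so that the offset is exactly $G/100$ at the next long step $\alpha$. That step moves right by $G'=\alpha G>2G$. Place the next copy at the landing point in the same way, with scale $G'$. The supports are disjoint. We start with $G=1$, so $g(x_0)=O(1)$.

The jump at iteration $T'$ has some length $G>\kappa$. From its landing point, define $x_{t+1}=x_t+\alpha_t\varepsilon$, and set
$$g'(x)=-\big(\varepsilon-\operatorname{dist}(x,\{x_{T'+1},\dots,x_T\})\big)_+\quad\text{for }x\ge x_{T'+1}-\varepsilon .$$
These points are then the iterates, and each has slope $-\varepsilon$. The total drop is at most $T\varepsilon^2\le G^2$. Letting $g$ rise from $0$ to $G^2$ on the middle third of the last jump keeps it nonnegative and $O(1)$-smooth. ∎

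### D.2 Proof of Lemma 6.3

By scaling, take $\varepsilon=1$. Let $g_R'(w)=-\min\{1,(w+1)_+,(R+1-w)_+\}$. Fix a smooth compactly supported cutoff $\chi_0$, equal to $1$ on $[-2,2]$, with $|\chi_0'|\le1/80$. Let $\psi:\mathbb R\to[0,40]$ vanish on $(-\infty,0]$ and have a bounded Lipschitz derivative. Define
$$H(w,c)=g_R(w)-\tfrac12\big(\chi_0(c)\psi(w)-c\big)^2,\tag{D.1}$$
with outer coordinate $w$ and inner coordinate $\sqrt\kappa\,c$.

The residual $\chi_0(c)\psi(w)-c$ has $c$-derivative in $[-\frac32,-\frac12]$. Hence the outer objective is $g_R$, and the PŁ constant is at least $1/(4\kappa)$. The residual is bounded wherever it is not affine, so $H$ is $O(1)$-smooth. The outer gap is at most $R+1$.

Start at $c=0$ and $w=-1+\prod_{t<t_0}(1+\alpha_t)^{-1}$. The inner gap is zero, and $(w,c)=(0,0)$ at time $t_0$. While $w\in[0,R]$ and $c\in[0,1]$, the updates are
$$w^+=w+\alpha_t\big(1+(\psi(w)-c)\psi'(w)\big),\qquad c^+=c+\tfrac{\beta_t}\kappa(\psi(w)-c).\tag{D.2}$$

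If the mass is at most $2$, take $\psi=0$ and $R=2$.

Otherwise fix $\psi$ with $|\psi'|\le1/10$ such that $\psi=0$ on $(-\infty,10]$, while $\psi\ge20$ and $\psi'=-1/10$ on some interval $[R-10,R]$. The duration bound keeps $c\in[0,0.4]$. Each step moves $w$ by at most $10$, to the right on $[0,10]$ and to the left on $[R-10,R]$.

In both cases $w$ stays in $[0,R]$, where $g_R'=-1$. ∎

### D.3 Proof of Lemma 6.4

For a straight link take $\xi^{\rm in}=(2+s,2+s)$. Then $\xi^\circ=(2,2)$ and $\xi^+=(2-b,2-b)$, and (a)–(c) follow. Note that $\Pi=(1,1)$ within distance $1$ of the gap trajectory.

For a bent link put $A=(1+\nu)^2$. For $v$ on the elliptic arc of $V$ and $t\ge1$, let
$$\xi(v,t)=\big((1+t/A)v_1,\ (1+t)v_2\big).$$
The vector $\xi(v,t)-v$ is an outward normal of the ellipse at $v$, so $\Pi\xi(v,t)=v$. Let $v^\circ$ be the end of the arc with $v_1^\circ=\nu v^\circ_2$, and put $\xi^\circ=\xi(v^\circ,1)\in(0,2]^2$.

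We construct the gap backward. Given $\xi'=\xi(v',t')$ with positive coordinates and a step $m$, we seek $t$ such that
$$v=\Big(\frac{\xi_1'}{1-m+t/A},\ \frac{\xi_2'}{1-m+t}\Big)$$
lies on the ellipse. At $t=t'+Am$ we have $v_1=v_1'$ and $v_2\le v_2'$. As $t$ decreases to $\max\{t'+m,A(m-1)\}$, both coordinates increase, until $v_2=v_2'$ or $v_1\to\infty$. Some intermediate $t$ therefore puts $v$ on the ellipse, with $v_1\ge v_1'$ and $0<v_2\le v_2'$. Thus $v$ is on the arc, and $\xi=\xi(v,t)$ satisfies $\xi-m\Pi\xi=\xi'$.

Let $p=2A/(A+1)>1$. Since $t\ge1$, Bernoulli's inequality gives
$$\frac{\xi_1'}{\xi_1}=1-\frac m{1+t/A}\le1-\frac{pm}{1+t}\le\Big(\frac{\xi_2'}{\xi_2}\Big)^p .$$
Multiplying over the gap gives $\xi_2^{\rm in}/\xi_2^\circ\le(\xi_1^{\rm in}/\xi_1^\circ)^{1/p}$. Also $\xi_1^{\rm in}\le\xi_1^\circ+(1+\nu)s$. Hence $\xi_2^{\rm in}\le\nu^2s+C_\nu$ for a constant $C_\nu$.

Here $\{\Pi=0\}=\{\xi_1\le0,\ \nu\xi_1+\xi_2\le0\}$. So (a) asks that $D\ge\xi_1^{\rm in}+\xi_2^{\rm in}/\nu$, which holds for large $U$. Property (b) follows from $v_1^\circ\le\nu$. Property (c) follows from $v_1^\circ\ge\nu/2$, $v_2^\circ\ge1-\nu/2$ and $\nu b\ge6$. ∎

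### D.4 Proof of Lemma 6.5

**The scale.** Let $\bar b$ maximize $b^{\theta'}N(b)$ over $b>0$. Then $\bar b\le\max_jm_j\le2M$ and $\bar b^{\theta'}N(\bar b)\ge N(1)$. The window is fast and has at most $M/\tau$ pieces, and $1-\theta'>0.21$. Therefore
$$\bar b\ge\frac1{\gamma K},\qquad N(\bar b)\ge\kappa^{0.2}.$$

Call a piece *major* if its mass is at least $\bar b$. Suppose there are $n$ major pieces and the others have total mass $s$. Just to the left of $\bar b$, the maximized function equals $b^{\theta'}n+b^{\theta'-1}s$. Its derivative at $\bar b$ is nonnegative, so $s\le4n\bar b$. Thus $N(\bar b)\le5n$, and maximality gives
$$N(b)\le5n(\bar b/b)^{\theta'}\quad\text{for all }b>0.\tag{D.3}$$

We will choose a large constant $L$, and then a small $\nu$, which fixes $U$. Put $u=\bar b/L$ and $h=u/U$. Then $h\in[1/K,2M]$ for large $\kappa$.

**The run.** Cut the list of pieces into *stages*, each ending with a major piece. With $k=\lceil21\Lambda\rceil$, form at least $n/(2k)$ disjoint groups of $k+1$ consecutive stages. Discard a group if

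- its non-major mass exceeds $40k\bar b$, or
- its contribution to $N(u)$ exceeds $40kL^{\theta'}$, or
- it contains a piece of mass at least $k^2\bar b$.

By the bound on $s$ and (D.3), these rules discard at most $n/(10k)$, $n/(8k)$ and $5nk^{-2\theta'}=o(n/k)$ groups. So some group survives. Its first major piece is checkpoint $0$, and we turn its other $k$ stages into links. Their total mass is $O(\Lambda^3h)$.

**The links.** Call $(1-\nu)b/D$ the *gain* of a link. It increases with $b$. Call a stage *good* if it contributes at most $80L^{\theta'}$ to $N(u)$. At least $k/2$ of the stages are good.

A stage that is not good becomes one straight link. If its non-major mass is $s'$, its gain is at least $\frac14e^{-s'/\bar b}$.

In a good stage, apply Lemma B.1. Its entries $m_j$ are the non-major masses that are at least $u$. Its entries $u_j$ equal $u$ plus the mass of each surrounding run of smaller pieces, which may be empty. Since $\sum_j(u_j/u)^\theta\le\sum_ju_j/u\le80L^{\theta'}$, some set $S$ has cost at most $u(80L^{\theta'})^{1/\theta}$.

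Use $S$ and the major piece as checkpoints of bent links. There are at most $80L$ such links, and their gaps have mass at most $80L\bar b=O(h)$. To bound the gains from below, we may reduce the mass of the major piece to $\bar b$. Then each $hD$ is at most $1+\nu(2+L)$ times the sum of the corresponding part in Lemma B.1. For $\nu$ small in terms of $L$, the product of the gains in the stage is therefore at least
$$\frac{\bar b}{2\operatorname{cost}(S)}\ge Z:=\tfrac12\,80^{-1/\theta}L^{1-\theta'/\theta}.$$

As $\theta'<\theta$, we can choose $L$ so that the product of all gains is at least $Z^{k/2}4^{-k}e^{-40k}\ge e^k$. Finally, $\lambda_J$ equals this product times $b_0/b_J\ge k^{-2}$. Hence $\lambda_J\ge\kappa^{20}$. ∎

### D.5 Proof of Lemma 6.6

Put $\bar\varepsilon=\kappa^6\varepsilon\le1$. We construct a game with outer gap $O(\kappa^{12})$ whose outer gradient has norm at least $\bar\varepsilon$ at the required times. Scaling by $r=\kappa^{-6}$ then proves the lemma. We call the run of pieces from Lemma 6.5 the *chain*.

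**Properties of a cell.** The maximizer in (6.3) and the gradients of $F$ are
$$v=\Pi\Big(\frac{\xi+Ka}{1+K}\Big),\qquad\nabla_\xi F=v,\qquad q:=\nabla_aF=K(v-a).$$
As a function of $a$, $F$ is the sup-convolution of a $1$-strongly concave function with $-\frac K2\|\cdot\|^2$. So it is $K$-smooth and $\frac12$-strongly concave, with maximum $\phi(\xi)$ at $a=\Pi\xi$. For $a\in V$, nonexpansiveness of $\Pi$ gives $\|q\|\le\|\xi-a\|$. If $a=\Pi\xi=0$, then $F$ and its gradient vanish.

**The game.** The outer variables are $w,X_1,\dots,X_{J+1}$. For $1\le i\le J$, cell $i$ uses the set $V_i$ and the starting point $\xi^{i,\rm in}$ of link $i$. Cell $0$ uses $V_0=\{0\}\times[0,1]$. Put
$$\xi^0=(-1,\ 1-X_1/h),\qquad\xi^i=\xi^{i,\rm in}+\frac{(X_i-p_i,\ -X_{i+1})}{h\lambda_i}.$$
In $\xi^J$, replace $X_{J+1}$ by $\varsigma(X_{J+1})$. Here $\varsigma$ is the identity up to $\kappa^{12}\lambda_J$ and is constant beyond $2\kappa^{12}\lambda_J$, with $0\le\varsigma'\le1$ and $|\varsigma''|\le1/\lambda_J$.

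Each $a^i$ has the form (6.4), with a common clock $c$ and with $\sigma(\omega)=3\omega^2-2\omega^3$ on $[0,1]$. A cell will have at most $\gamma^{-2}$ switches, each with $\|d\|\le3$. The cutoff $\chi$ equals $1$ for $\|e\|\le5\gamma^{-2}$ and has support radius $O(\gamma^{-2})$. It has bounded Hessian and $\|\nabla\chi\|\le\gamma^2/6$. Define
$$f=H(w,c)+g_{\rm start}(X_1)+\sum_{i=0}^Jh\lambda_i^2F_i(\xi^i,a^i)+g_{\rm end}(X_{J+1}).$$

The inner coordinates are $\sqrt\kappa\,c$, $\sqrt{\kappa h}\,\lambda_ie^i$ and $\sqrt{Kh}\,\lambda_iz_{ik}$. During the chain, with $\chi=1$, GDA therefore reads
$$X_{i+1}^+=X_{i+1}+\alpha_t(\lambda_iv_2^i-\lambda_{i+1}v_1^{i+1}),\qquad e^+=e+\tfrac{\beta_t}\kappa q,\qquad z^+=z+\tfrac{\beta_t}K\sigma'\,\langle d,q\rangle.\tag{D.4}$$
For $i=J$, the term $\lambda_{i+1}v_1^{i+1}$ is replaced by $g_{\rm end}'$, which will be at most $\lambda_J/\kappa$ in size. Initially $e^0=(0,1)$, while $c$, the other $e^i$, and $X_2,\dots,X_{J+1}$ are zero.

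We add the cells $i\ge1$, the switches and $g_{\rm end}$ while simulating GDA. Each is added at a time up to which it would have contributed no gradient. The simulation is thus the true trajectory of the final game. Steps 1–4 form one induction over time.

**Step 1: the start and the opening of cells.** Let $g_{\rm start}'(X)=\min\{1,(-X-\kappa^{12})_+\}$. Before the chain, $X_1\le0$ keeps $v^0=a^0=(0,1)$, and
$$X_1^+=X_1+\alpha_t(1-g'_{\rm start}(X_1)).$$
This is an increasing bijection of $(-\kappa^{12}-1,\infty)$. Solving backward, we initialize $X_1$ so that it equals $0$ when the chain begins. Cell $0$ is then at $\xi^\circ=(-1,1)$, and an exact step $b_0$ from there satisfies Lemma 6.4(c).

Cell $0$ is *open* from the beginning of the chain. Cell $i\ge1$ is opened at the beginning of checkpoint $i-1$, by setting
$$p_i=X_i+h\lambda_{i-1}b_{i-1}\,[\Pi\xi^{i-1}]_2\tag{D.5}$$
with the current values on the right.

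Step 4 will show that $\xi^{i-1}$ is then within $O(\gamma\Lambda^6)$ of its ideal point $\xi^\circ$. By Lemma 6.4(c), it follows that $b_{i-1}[\Pi\xi^{i-1}]_2\ge(1-\nu)b_{i-1}$, so $(p_i-X_i)/(h\lambda_i)\ge D_i$. By Lemma 6.4(a), $\Pi\xi^i=0$. So far $X_i$ has been nondecreasing, so the same holds at all earlier times. Cell $i$ therefore does not affect the past.

The ratios $(\lambda_{i+1}/\lambda_i)^{\pm1}$ are $O(\Lambda^3)$, all the $v^i$ are bounded, and the chain has mass $O(\Lambda^3h)$. By (D.4), each open cell has $\|\xi\|=O(\Lambda^6)$, and its $\xi$ travels a total distance $O(\Lambda^6)$ during the chain. Likewise $|X_1|=O(\Lambda^3M)$, so $g'_{\rm start}=0$ throughout the chain. By (6.1) and (6.2), as long as $a\in V$,
$$\xi\text{ moves at most }\gamma^4\text{ in a pause},\qquad e\text{ moves at most }\gamma^4\text{ in a piece}.\tag{D.6}$$
Finally, $J=O(\Lambda)$ gives $\lambda_i^{\pm1}=\exp(O(\Lambda\log\Lambda))$. So $\zeta$ is negligible against any fixed product of powers of $\kappa$, $h$ and the $\lambda_i$.

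**Step 2: the clock.** Take $H$ from (D.1) with $R=4M$, initialized so that $(w,c)=(0,0)$ at the start of the window. Let $\psi$ be nondecreasing with values in $[0,1]$, and $\psi(w)=\kappa^{-40}w_+^2$ for $w\le4M$.

Call a piece *heavy* if its mass is at least $\kappa^{-15}$. Switches will move only in pauses of heavy pieces, and will then have $0\le\langle d,q\rangle=O(\Lambda^6)$. They add to $\partial_cf$ the feedback $\zeta\sum h\lambda_i^2\sigma'\langle d,q\rangle$, which lies in $[0,\kappa^{-71}]$.

Consider the lag $l=\psi(w)-c$. Suppose that so far $l\ge0$ and the feedback has been at most $l$. By (D.2), $w$ advances at a rate in $[1,2]$ per unit mass, so it stays in $[0,4M]$. Also
$$l^+\ge(1-2\beta_t/\kappa)\,l+\psi(w^+)-\psi(w).$$
At least half of the mass of a heavy piece precedes its pause, and this raises $\psi(w)$ by at least $\kappa^{-70}/4$. By (6.2), $l\ge\kappa^{-71}$ throughout the pause, so the supposition persists. Thus $c$ is nondecreasing until the chain ends, and
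$$c^+-c\ge\beta_t\kappa^{-72}\quad\text{in pauses of heavy pieces}.\tag{D.7}$$

**Step 3: the switches.** Call $\|a-\Pi\xi\|$ the *error* of an open cell. It is zero at opening. When no switch moves, $a^+=a+(\beta_tK/\kappa)(v-a)$ stays in $V$. This is an ascent step of size at most $1/K$ on a concave $K$-smooth function, so the error grows by at most the movement of $\xi$.

At the start of the pause of each heavy piece, install a switch in every open cell whose error is at least $3\gamma$. Choose $\bar a$ within $\gamma^3$ of $\Pi\xi$ such that $V$ contains a ball of radius $\Omega(\gamma^3)$ around $\bar a$, relative to the linear span of $V$. Let $d$ be the vector $\bar a-a$ shortened by $\gamma$, so that $\gamma\le\|d\|\le3$. Initialize $z$ so that $\omega=z+\zeta c$ is zero now. As $c$ is nondecreasing, $\omega\le0$ at all earlier times.

Let $\bar a_t$ be $\bar a$ plus the displacement of $e$ since the pause began. That displacement lies in the span of $V$. By (D.6), $\bar a_t\in V$ and $\|\bar a_t-\Pi\xi_t\|\le2\gamma^3$. Moreover
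$$\bar a_t-a_t=r_td,\qquad r_t=\gamma/\|d\|+1-\sigma(\omega_t)\in[\gamma/3,2],$$
so $\|a_t-\Pi\xi_t\|\ge\gamma/2$. The function $F(\xi_t,\cdot)$ is $\frac12$-strongly concave and is $O(\Lambda^6)$-Lipschitz on $V$. Therefore
$$r_t\langle d,q_t\rangle\ge F(\xi_t,\bar a_t)-F(\xi_t,a_t)\ge\frac{\gamma^2}{16}-O(\Lambda^6\gamma^3),$$
which gives $\langle d,q_t\rangle\ge\gamma^2/40$.

Hence $\omega$ is nondecreasing, with increments $O(\Lambda^6/K)$. So $a_{t+1}$ is a convex combination of $a_t$, $v_t$ and $\bar a_t$, and it stays in $V$. By (D.4) and (D.7), while $\omega\le1$,
$$\omega^+-\omega\ge\beta_t\Big(\frac{\gamma^2}{7K}\,\omega(1-\omega)+\zeta\kappa^{-72}\Big).$$

Within duration $2$, $\omega$ reaches $\zeta\kappa^{-72}$. It then doubles within every duration $O(K\gamma^{-2})$ until it reaches $\frac12$. After that, $1-\omega$ halves at the same rate until it is at most $\zeta\kappa^{-72}$, and within duration $2$ more we have $\omega\ge1$. The total duration is $O(K\gamma^{-2}\Lambda^2)<\tau$. So the switch finishes inside the pause, and the error at the end of the pause is at most $2\gamma$. For the rest of the chain $\omega\ge1$, and the switch has no further effect.

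The pieces that are not heavy have total mass at most $M\kappa^{-15}=O(\kappa^{-3}h)$. Consequently, every open cell has error at most $4\gamma$ at every piece boundary.

Between two of its switches, a cell's $\xi$ travels at least $\gamma$. A cell therefore has $O(\Lambda^6/\gamma)\le\gamma^{-2}$ switches. This also keeps $e$ inside the region where $\chi=1$.

**Step 4: GDA follows the chain.** Consider a piece of mass $hm$ and an open cell that starts it at $\xi$. Before the pause, (D.6) and $\|v-a\|=O(\Lambda^6/K)$ give $v_t=\Pi\xi+O(\gamma)$. The pause has mass at most $h(\gamma^5m+\kappa^{-19})$. Hence
$$\frac1h\sum_{t\in\text{piece}}\alpha_tv_t=m\,\Pi\xi+O(\gamma m+\kappa^{-19}).\tag{D.8}$$
Each piece thus acts as one gradient step of size $hm$ on $\sum_ih\lambda_i^2\phi_i(\xi^i)$. In the coordinates of any one cell, the perturbations total $O(\gamma\Lambda^6)$ over the whole chain. This includes the effect of $g_{\rm end}$.

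We show by induction over pieces that, at the start of each piece of link $i$, every other open cell has $\Pi\xi=0$.

Cell $i$ has $\Pi\xi^i=0$ when it is opened. By (D.5) and (D.8), it is within $O(\gamma\Lambda^6)$ of $\xi^{i,\rm in}$ when link $i$ begins. The constant does not grow with $i$, because (D.5) uses the actual state.

During link $i$, the cell therefore follows $\xi\mapsto\xi-m\Pi\xi$, up to the perturbations above. For a bent link this map is $(1+m)$-Lipschitz and the gap is $O(1)$. For a straight link, $\Pi$ is constant near the ideal trajectory. In both cases the deviation from Lemma 6.4 is $O(\gamma\Lambda^6)$ up to the start of the checkpoint, as required in Step 1. After the checkpoint it is $O(\gamma\Lambda^9)$.

It remains to check the earlier cells. After its checkpoint, cell $j$ is at $\xi^++o(1)$. Its first coordinate subsequently changes by $o(1)$ in total. By Lemma 6.4(b), its second coordinate increases by at most
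$$(\lambda_{j+1}/\lambda_j)D_{j+1}+o(1)=(1-\nu)b_j+o(1).$$
By Lemma 6.4(c), both coordinates are negative at all later piece boundaries of the chain. So $\Pi\xi^j=0$, which closes the induction.

**Step 5: the final slope.** Let $p\ge0$ be the value of $X_{J+1}$ at the start of the last checkpoint, and let $r=\lambda_J/\kappa$. Set $g_{\rm end}=0$ on $(-\infty,p]$, which contains all earlier values of $X_{J+1}$. Let $g'_{\rm end}$ interpolate linearly the values $0,r,r,-\bar\varepsilon$ at $p,p+r,p+2r,p+3r$. It then stays at $-\bar\varepsilon$ for a length $r^2/(2\bar\varepsilon)$, and returns to zero with slope $1$. Since $g_{\rm end}(p+3r)\ge r^2$, we have $g_{\rm end}\ge0$.

By (D.8), the last checkpoint advances $X_{J+1}$ by at least $h\lambda_J/4\ge3r$. From then on we use only that $v^J\in[0,2]^2$. On the slope, $X_{J+1}$ cannot decrease, and beyond $2\kappa^{12}\lambda_J$ the cell no longer pushes it. All steps before $T'$ are at most $\kappa$, and $\bar\varepsilon^2\kappa T\le\kappa^{15}$. Hence, up to time $T'$,
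$$X_{J+1}\le3\kappa^{12}\lambda_J+\kappa^{15}/\bar\varepsilon<r^2/(2\bar\varepsilon),$$
because $\lambda_J\ge\kappa^{20}$. So $X_{J+1}$ remains on the slope.

**Step 6: admissibility.** In every cell, $\|D_ea-I\|\le\frac12$ everywhere, so $e\mapsto a$ is onto by the contraction principle. The inner maximum is therefore attained, and
$$\Phi=g_{4M}(w)+g_{\rm start}(X_1)+\sum_ih\lambda_i^2\phi_i(\xi^i)+g_{\rm end}(X_{J+1}).$$
On the final slope, $\partial\Phi/\partial X_{J+1}=-\bar\varepsilon-\lambda_J\varsigma'[\Pi\xi^J]_2\le-\bar\varepsilon$, as required.

*Gaps.* The initial inner gap is zero. The terms $\phi_i$ with $i\ge1$ and $g_{\rm end}$ start at their minimum value $0$. The functions $g_{4M}$ and $g_{\rm start}+h\phi_0$ have total variation $O(\kappa^{12})$, which bounds the outer gap.

*The PŁ inequality.* Put $Y=\sum_ih\lambda_i^2\|q^i\|^2$. By strong concavity, the cells contribute at most $Y$ to the inner gap. The $e$-coordinates contribute at least $Y/(4\kappa)$ to $\|\nabla_yf\|^2$. The clock contributes at most $2(\partial_cH)^2$ to the inner gap. By Cauchy–Schwarz and the smallness of $\zeta$, we have $(\partial_cf-\partial_cH)^2\le Y$ everywhere. Thus
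$$\Phi-f\le5Y+4(\partial_cf)^2=O(\kappa)\,\|\nabla_yf\|^2 .$$

*Smoothness.* Divide all coordinates by $\sqrt h\,\lambda_i$, so that cell $i$ becomes $F(\xi,a)$ with the same smoothness constant. The $\xi\xi$, $\xi a$ and $aa$ blocks of the second derivative of $F$ are bounded, in the Lipschitz sense, by $1/K$, $1$ and $K$. In the rescaled coordinates,
$$\|D\xi\|\le h^{-1/2}\le\sqrt K,\qquad\|Da\|\le\Lambda^{O(1)}/\sqrt K,\qquad\|D^2a\|\le\Lambda^{O(1)}/K .$$
Moreover $D^2a=0$ unless $\|e\|=O(\gamma^{-2})$, and in that region $\|q\|=K\|v-a\|\le K\Lambda^{O(1)}$. By the chain rule, each cell is $\Lambda^{O(1)}$-smooth. The saturation $\varsigma$ adds only $\lambda_Jv_2^J|\varsigma''|=O(1)$. There are $O(\Lambda)$ cells, and the other three terms of $f$ are $O(1)$-smooth. Hence $f$ is admissible. ∎
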